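# When No Partitioning Is Safe: A Sharp Threshold for Distributed Linear Regression with Correlated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unknowns of a linear model are split over $K$ nodes and fitted to $n$ samples by CoCoA, the generalization error peaks if a node holds about $n$ unknowns. The usual remedy is to choose another partitioning. We determine when this remedy is guaranteed to exist for correlated Gaussian regressors. Let $R$ be the effective dimension, defined so that the centralized solution amplifies noise by $n/(R-n)$. Below the threshold $K=R/n$, a random balanced partitioning keeps the error bounded for every covariance. Above it, we construct covariances for which every balanced partitioning, down to one unknown per node, has error at least of order $n$, although the centralized error can tend to zero. The positive result rests on a sharp inequality for random principal submatrices. The lower bound rests on an exact Cauchy law, which shows that averaging over nodes does not help.

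**Index Terms:** Distributed estimation, generalization error, lower bounds, benign overfitting, random principal submatrices.

## I. Introduction

Splitting a model over a network reduces the load on each node, but it changes which solution of an underdetermined problem is found. Hellkvist, Özçelikkale and Ahlén [1] studied this effect for CoCoA [2]. They bounded the generalization error from above and recommended keeping the number of unknowns $p_k$ at each node away from the sample size $n$.

For correlated regressors, their bound [1, Thm. 2] deteriorates with the conditioning of the local covariances, and they observe that the actual error may nevertheless be small. The exact expressions in [3], [4] concern isotropic regressors. This leaves open whether a good partitioning exists whenever the centralized solution generalizes well.

The centralized problem is well understood. Interpolation is benign under suitable spectra [5], and its risk is governed by two spectral sums [6]–[8]. Rapidly decaying spectra cause catastrophic overfitting [9], and error peaks can be placed by design [10]. Averages of estimators trained on feature subsets have been analyzed for isotropic data [11], for prescribed subsets by the replica method [12], and for sketches that are asymptotically free of the data [13]. Coordinate selection need not be free of an arbitrary covariance. Liu and Xia [14] study how merging two input blocks affects benign overfitting. To our knowledge, earlier work neither rules out all partitionings nor identifies when a safe one must exist.

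Our contributions are the following.

- We construct covariances for which the centralized solution overfits benignly, while every balanced partitioning with $K\ge(1+\epsilon)R/n$ has error at least of order $n$. A noise-free version covers every $K\ge2$.
- For overparameterized nodes, we show that no covariance gives an error of larger order, up to a factor $\log^2K$.
- We prove that a random fraction of the features retains at least that fraction of the effective dimension. Hence a safe partitioning exists for every covariance below the threshold $K=R/n$.

Sections II and III describe the problem and the algorithm, and Section IV introduces $R$. Sections V and VI treat the two sides of the threshold. Sections VII and VIII discuss and summarize the results. Proofs are collected in Section IX.

**Notation:** $A^+$ is the pseudoinverse, $\|\cdot\|$ the Euclidean or spectral norm, and $e_j$ a coordinate vector. $\Sigma_S$ is the principal submatrix indexed by $S$. The symbols $O_P$ and $o_P$ denote orders in probability as $n\to\infty$.

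## II. Problem Statement

We observe $y=Ax+w$. The rows of $A\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ and $p>n$. The noise $w\sim\mathcal N(0,\sigma^2I)$ is independent of $A$, and $\sigma=0$ is allowed. The generalization error is
$$\kappa(\hat x)=(\hat x-x)^T\Sigma(\hat x-x).$$
The centralized solution is $\hat x_C=A^+y$. We write $v_y=x^T\Sigma x+\sigma^2$ for the variance of one observation.

A *partitioning* assigns each feature to one of $K$ nodes. Node $k$ receives $A_k\in\mathbb R^{n\times p_k}$, whose rows have covariance $\Sigma_k$. The assignment need not be contiguous. It may depend on $\Sigma$, $x$ and $\sigma$, but not on the training data. It is *balanced* if $p/(2K)\le p_k\le2p/K$ for all $k$, and *overparameterized* if $p_k\ge n$ for all $k$.

## III. Distributed Solution Approach

We use the unregularized iteration analyzed in [1]:
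$$\hat x^0=0,\qquad \hat x_k^{t+1}=\hat x_k^t+\tfrac1KA_k^+(y-A\hat x^t).$$
Let $P=\sum_kA_kA_k^+$. Each step multiplies the residual by $I-P/K$, and $0\prec P\preceq KI$ almost surely. The iterates therefore converge to
$$\hat x_k^\infty=A_k^+P^{-1}y,\tag{1}$$
which has zero training error. For an overparameterized partitioning, $P=KI$, so
$$\hat x_k^t=\tfrac1KA_k^+y\qquad\text{for all }t\ge1.\tag{2}$$
CoCoA then averages $K$ local minimum-norm predictors. For $t=1$, (2) holds for every partitioning.

## IV. Generalization Error and Effective Dimension

For $\mu>0$, define
$$Q=\Sigma(\Sigma+\mu I)^{-1},\quad H=I-Q,\quad d_1(\Sigma,\mu)=\operatorname{tr}Q,\quad d_2(\Sigma,\mu)=\operatorname{tr}Q^2.$$
Let $\mu_*$ solve $d_1(\Sigma,\mu_*)=n$. The *effective dimension* is
$$R=\frac{n^2}{d_2(\Sigma,\mu_*)}.$$
It satisfies $n<R\le p$, with $R=p$ for isotropic regressors.

**Lemma 1.** *For each $\epsilon>0$ there are $\eta,c,C>0$ with the following property. Suppose that, for some $\mu$,*
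$$|d_1/n-1|\le\eta,\qquad V:=(d_1-d_2)/n\ge\epsilon.$$
*Then, with probability at least $1-Ce^{-cn}$,*
$$\left|\kappa(\hat x_C)+\sigma^2-\frac{\sigma^2+\|H\Sigma^{1/2}x\|^2}{V}\right|\le\epsilon v_y.$$

Proof: Given in Section IX-B.

This risk formula is known [6]–[8]. We include a proof, in the manner of [15], because we need constants that are uniform over all covariances. At $\mu=\mu_*$ we have $V=1-n/R$, so the noise contributes $\sigma^2n/(R-n)$ to the centralized error.

## V. Networks Above the Threshold

### A. Construction and Lower Bound

Fix $N\ge1$. The regressor has $N$ independent *strong* features. The first has variance $1$, and the others have variance $1/N$. Independently of these, it has $M$ *weak* features
$$\nu\big(z^T\phi(t_j)+\nu'\xi_j\big),\qquad \phi(t)=(1,t,\dots,t^{n-1})^T,\quad t_j=\delta j/M.\tag{3}$$
Here $z\sim\mathcal N(0,I_n)$ is a vector of latent factors, and the $\xi_j$ are independent standard Gaussians. The weak features are thus faint readings of a smooth field at closely spaced sensors. We have $p=N+M$, and $\Sigma\succ0$ when $\nu,\nu'>0$.

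**Theorem 1.** *For all $n\ge2$ and $N\ge1$, one can choose $\delta,M,\nu,\nu'>0$ so that $\|\Sigma\|=1$ and the following hold.*

*(a) If $\liminf N/n>1$ and $N=o(n^2)$, then $R=(1+o(1))N$. For fixed $\sigma$ and any $\|x\|\le1$,*
$$\kappa(\hat x_C)=\frac{\sigma^2n}{N-n}+o_P(1).$$

*(b) Let $\sigma>0$ and $N/n<K\le p$. For every $x$, every balanced partitioning and every $\tau>0$,*
$$\mathbb P\left(\kappa(\hat x^\infty)\le\tau^2\sigma^2n\Big(1-\frac N{Kn}\Big)^2\right)\le2\tau+\frac1n.$$

*(c) Let $\sigma=0$, $x=e_1$ and $(N+n-1)/n<K\le p$. For every balanced partitioning and every $\tau>0$,*
$$\mathbb P\left(\kappa(\hat x^\infty)\le\tau^2n\Big(1-\frac{N+n-1}{Kn}\Big)^2\right)\le2\tau+\frac1n.$$

*For $K\le p/(2n)$, parts (b) and (c) hold at every iteration $t\ge1$.*

Proof: Given in Section IX-D.

For example, take $N=\lceil n\log n\rceil$. The centralized error tends to zero, while every balanced partitioning over at least $2\log n$ nodes has error at least of order $n$. In the noise-free setting of [1], two nodes suffice.

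**Corollary 1.** *Let $N=1$, $\sigma=0$ and $x=e_1$. Then $\kappa(\hat x_C)=O_P(1/n)$. Every balanced partitioning with $2\le K\le p$ satisfies $\kappa(\hat x^\infty)>\tau^2n/4$ with probability at least $1-2\tau-1/n$.*

Proof: Given in Section IX-D.

To see the mechanism, consider an overparameterized node with $m<n$ strong features. It completes them with the first $n-m$ latent factors, whichever weak features it holds. This is a form of the flat limit in kernel interpolation [16]. The node therefore solves a square Gaussian system, even when $p_k\gg n$. The next lemma shows that averaging these solutions does not reduce their spread.

**Lemma 2.** *Let $y\in\mathbb R^n$, $Z\in\mathbb R^{n\times n}$ and $W_k\in\mathbb R^{n\times(n-l_k)}$, $k=1,\dots,K$, be independent with i.i.d. standard Gaussian entries. Let $Z_{\le l}$ denote the first $l$ columns of $Z$. Expand $y$ in the columns of $[W_k,Z_{\le l_k}]$, and let $\theta_k\in\mathbb R^n$ contain the coefficients of $Z_{\le l_k}$, padded with zeros. Then coordinate $j$ of $\sum_k\theta_k$ is centered Cauchy with scale $\#\{k:l_k\ge j\}$.*

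Proof: Given in Section IX-C.

The summands are dependent. Pillai and Meng [17] proved a similar identity for a different dependent family.

### B. The Largest Possible Error

**Theorem 2.** *For every $\Sigma$, $x$, $\sigma$, partitioning and $\tau\in(0,1)$, with probability at least $1-7\tau$,*
$$\kappa(\hat x^1)\le22\,n\,v_y\,\tau^{-2}\log^2(eK/\tau).$$
*For overparameterized partitionings, the bound holds for all $t\ge1$.*

Proof: Given in Section IX-E.

**Remark 1.** For overparameterized nodes, the condition numbers can thus be removed from the error bound of [1, Thm. 2], at the cost of a factor $n\log^2(2K)$. Corollary 1 shows that the factor $n$ is necessary, even for the best balanced partitioning.

## VI. Networks Below the Threshold

### A. Random Principal Submatrices

A safe partitioning must give each node enough effective dimension. The following inequality does this without any assumption on the eigenvalues or eigenvectors of $\Sigma$.

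**Theorem 3.** *Let $S$ contain each index independently with probability $\alpha\in(n/p,1]$. Let $\mu$ solve $\mathbb E\,d_1(\Sigma_S,\mu)=n$. Then*
$$\mathbb E\,d_2(\Sigma_S,\mu)\le\frac{n^2}{\alpha R}.$$
*Equality holds for $\Sigma=I$.*

Proof: Given in Section IX-F.

In this sense, isotropic regressors lose effective dimension fastest under subsampling.

### B. The Threshold

**Theorem 4.** *For each $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. Let $\Sigma$, $x$ and $\sigma$ be arbitrary, and let $K\le(1-\epsilon)R/n$. Assign the features independently and uniformly to the nodes. With probability at least $1-CKe^{-cn}$, the partitioning is balanced and overparameterized, and*
$$\kappa(\hat x^t)+\sigma^2\le\frac{(1+\epsilon)\,v_y}{1-Kn/R}\qquad\text{for all }t\ge1.$$

Proof: Given in Section IX-G.

Theorem 1 uses widely separated scales to reach order $n$. The location of the threshold does not depend on such scales.

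**Proposition 1.** *Fix $K\ge2$ and $\ell\ge1$. Let $p=4Kn$, and let $\Sigma$ be diagonal, with $Kn$ ones followed by $e^{-\ell^2j/n}$, $j=1,\dots,3Kn$. Then $R\ge Kn$, and the condition number does not depend on $n$. Uniformly over $x$ and balanced partitionings,*
$$\mathbb P\Big(\kappa(\hat x^\infty)\ge\frac{\sigma^2}{K^2}\big(\ell/4-2\big)\Big)\to1.$$

Proof: Given in Section IX-H.

**Corollary 2.** *Fix $K\ge2$, $r>1$ and $\sigma>0$. The following statement holds if and only if $K<r$. There is a constant $C$ such that every sequence of models with $R\ge rn$ and $x^T\Sigma x\le1$ admits balanced partitionings over $K$ nodes with $\mathbb P(\kappa(\hat x^\infty)\le C)\to1$.*

Proof: For $K<r$, apply Theorem 4 and fix a good realization of the assignment. For $K\ge r$, take $\ell$ large in Proposition 1. ∎

**Remark 2.** Let $\gamma=n/(R-n)$ be the centralized noise amplification. The condition $K<R/n$ reads $K<1+1/\gamma$. The number of nodes that can always be used safely is therefore determined by the centralized solution.

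## VII. Discussions

For isotropic regressors and equal blocks, the error peaks at $K=p/n$ and falls again for larger $K$. For general covariances, the guarantee before the peak survives with $R$ in place of $p$. The recovery after the peak can disappear entirely. No rule based only on the sizes $p_k$ and $n$ can therefore make balanced partitionings safe.

The results have the following limits.

- Theorem 4 gives bounded error rather than vanishing error. This is unavoidable for overparameterized nodes, since (2) shrinks a signal seen by only one node by $1/K$.
- The dimension and condition number in Theorem 1 are very large, and we do not quantify them. Proposition 1 avoids this but gives only an arbitrarily large constant.
- Without noise, the lower bound starts up to one node later than with noise.
- We do not prove Theorem 2 beyond the first iteration when some $p_k<n$.
- The lower bounds do not cover regularization, strongly unbalanced loads, or assignments chosen from the training data.

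## VIII. Conclusions

For correlated Gaussian regressors, $K=R/n$ is the threshold up to which the choice of partitioning is guaranteed to control the generalization error of CoCoA. Below it, a random assignment suffices. Above it, every balanced assignment can be as bad as a square linear system.

## IX. Appendix

### A. Preliminaries

We use four published results.

**(a) Gaussian min-max theorem [19].** Let $G\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $\bar h\in\mathbb R^d$ be independent and standard Gaussian. Put $\mathcal C=\{\omega:\|g\|\|\omega\|\le\bar h^T\omega\}$. For compact $\mathcal T$,
$$\mathbb P(\mathcal T\cap\ker G\ne\emptyset)\le2\,\mathbb P(\mathcal T\cap\mathcal C\ne\emptyset).$$
If $\mathcal T$ is also convex, then
$$\mathbb P(\mathcal T\cap\ker G=\emptyset)\le2\,\mathbb P(\mathcal T\cap\mathcal C=\emptyset).$$
These are the two comparison inequalities for $\min_{\omega\in\mathcal T}\max_{\|u\|\le1}u^TG\omega$, at a level tending to zero.

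**(b) Self-bounding functions [20].** Let $S$ have independent membership indicators. Suppose that $f\ge0$, and that the differences $f(S)-f(S\setminus\{j\})$ lie in $[0,1]$ and sum to at most $f(S)$. Then
$$\mathbb P(|f-\mathbb Ef|\ge s)\le2\exp\big(-s^2/(2\mathbb Ef+2s/3)\big).$$

**(c) Jacobi's formula [21].** Let $X$ have $n$ rows and rank $n$. Then $X^+$ is the convex combination of the zero-padded inverses of its nonsingular $n\times n$ column submatrices, with weights proportional to their squared determinants.

**(d) Anderson's inequality [22].** For a centered Gaussian vector $v$ and a fixed vector $b$, $\mathbb P(\|v+b\|\le s)\le\mathbb P(\|v\|\le s)$.

### B. Proof of Lemma 1

Rescale so that $\mu=1$ and $v_y=1$. Put $b=\Sigma^{1/2}x$ and $\Lambda=\sigma^2+\|Hb\|^2$. For $u\in\mathbb R^p$, define
$$\omega(u)=(\Sigma^{1/2}u-b,\,-\sigma).$$
Then $\|\omega(u)\|^2=\kappa(u)+\sigma^2$. Moreover, $Au=y$ exactly when $\omega(u)\in\ker G$, for a standard Gaussian $G\in\mathbb R^{n\times(p+1)}$.

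Take $\tau$ small in terms of $\epsilon$, and let $\eta=\tau^3$. Implicit constants depend only on $\epsilon$. Write $\bar h=(h,h_0)$ in Property (a). By Gaussian and Bernstein tail bounds, with probability $1-Ce^{-cn}$ the quantities
$$\big|\|g\|/\sqrt n-1\big|,\quad |h_0|/\sqrt n,\quad |h^TFb|/\sqrt n,\quad |h^TF'h-\operatorname{tr}F'|/n$$
are at most $\eta$ for the finitely many matrices used below. These satisfy $\|F\|\le1$ and $0\preceq F'\preceq2Q$. We work on this event.

*Step 1: the norm of the interpolator.* Let $r^2=(\Lambda+\tau^2)/V$ and $u=\Sigma^{-1/2}Q(b+rh/\sqrt n)$. Using $Q^2\Sigma^{-1}=QH$, we obtain
$$\|\omega(u)\|^2=r^2-\tau^2+O(\eta),\qquad \bar h^T\omega(u)/\sqrt n=r+O(\eta),$$
$$\|u\|^2=\sigma^2+b^THb+\tau^2+O(\eta).$$
Hence $\mathcal C$ meets the compact convex set
$$\mathcal T=\{\omega(u):\|u\|^2\le\sigma^2+b^THb+2\tau^2\}.$$
By Property (a) and the minimality of $\|\hat x_C\|$, we have $\omega(\hat x_C)\in\mathcal T$ with probability $1-Ce^{-cn}$.

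*Step 2: its error.* Let $\omega(u)\in\mathcal T\cap\mathcal C$, $\rho=\|\omega(u)\|$ and $v=\rho h/\sqrt n$. For $\lambda=1\pm\tau$, put $Q'=\Sigma(\Sigma+\lambda I)^{-1}$. Minimizing the left side over $u$ shows that
$$\lambda\|u\|^2+\|\Sigma^{1/2}u-b-v\|^2\ge(b+v)^T(I-Q')(b+v).$$
Membership in $\mathcal C$ gives $v^T(\Sigma^{1/2}u-b)\ge\rho^2-O(\eta)(1+\rho^2)$. Expanding the squares,
$$\lambda\|u\|^2\ge\sigma^2+b^T(I-Q')b+\rho^2(1-\operatorname{tr}Q'/n)-O(\eta)(1+\rho^2).$$
On each eigenvector of $\Sigma$,
$$Q-Q'=(\lambda-1)(1+O(\tau))QH,\qquad \lambda H-(I-Q')=(\lambda-1)(1+O(\tau))H^2.$$
Inserting the bound on $\|u\|^2$ that defines $\mathcal T$ yields
$$(\lambda-1)(V\rho^2-\Lambda)\le O(\tau^2)(1+\rho^2).$$
The two choices of sign give $\rho^2=\Lambda/V+O(\tau)$. Thus the compact set $\{\omega\in\mathcal T:|\|\omega\|^2-\Lambda/V|\ge\epsilon\}$ misses $\mathcal C$. By Property (a), it misses $\ker G$ with probability $1-Ce^{-cn}$. ∎

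### C. Proof of Lemma 2

Fix $j$. For $j\le l\le n$, let $\mathcal F_l$ be generated by $y$ and $Z_{\le l}$. Using the complex parameterization of Cauchy laws [18], set
$$\zeta_l=e_j^TZ_{\le l}^+y+\mathrm i\,\|e_j^TZ_{\le l}^+\|\,\|y-Z_{\le l}Z_{\le l}^+y\|.$$

For $l<n$, complete $Z_{\le l}$ by $n-l$ independent Gaussian columns $W$, and condition on $\mathcal F_l$. Let $U$ be an orthonormal basis of the orthogonal complement of the range of $Z_{\le l}$. The coefficients of $W$ in the expansion of $y$ are $c=(U^TW)^{-1}U^Ty$.

The norm of a column of an inverse matrix is the reciprocal of the distance from the corresponding row to the span of the other rows. By rotation invariance, $\|c\|$ therefore has the law of $\|U^Ty\|/|g'|$, with $g'\sim\mathcal N(0,1)$.

The coefficient of column $j$ of $Z$ is $\theta=e_j^TZ_{\le l}^+(y-Wc)$, and $Z_{\le l}^+W$ is independent of $U^TW$. Hence $\theta$ is conditionally Cauchy, with location $\operatorname{Re}\zeta_l$ and scale $\operatorname{Im}\zeta_l$. Equivalently,
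$$\mathbb E[e^{\mathrm is\theta}\mid\mathcal F_l]=e^{\mathrm is\zeta_l},\qquad s\ge0.\tag{4}$$
For $l=n$, (4) is immediate.

Take $W$ to be the remaining columns of $Z$, so that $\theta=\zeta_n$. Then (4) shows that $(e^{\mathrm is\zeta_l})_l$ is a martingale for every $s\ge0$. Its mean is $e^{-s}$. Indeed, projecting onto the normal of the other $n-1$ columns expresses $\zeta_n=(Z^{-1}y)_j$ as a ratio of independent standard Gaussians.

Given $\mathcal F_n$, the $\theta_k$ are independent. Therefore
$$\mathbb E\exp\Big(\mathrm is\sum_k\theta_{k,j}\Big)=\mathbb E\prod_{k:\,l_k\ge j}e^{\mathrm is\zeta_{l_k}}.$$
Condition successively on $\mathcal F_{n-1},\dots,\mathcal F_j$. At each step, the factors with the largest index $l$ combine into some $e^{\mathrm ims\zeta_l}$, and the martingale property replaces this by $e^{\mathrm ims\zeta_{l-1}}$. The final value is $\exp(-s\,\#\{k:l_k\ge j\})$. ∎

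### D. Proofs of Theorem 1 and Corollary 1

Let $Z\in\mathbb R^{n\times n}$ hold the training values of the latent factors. Let $W\in\mathbb R^{n\times N}$ hold the strong features, scaled to unit variance. For a set $T$ of sensor positions, let $\Phi_T$ have columns $\phi(t)$, $t\in T$.

For $u\in\mathbb R^p$, let $\Gamma u=\nu\sum_{j\le M}u_{N+j}\phi(t_j)$ be the coefficient of $z$ in the associated predictor. Since $z$ is independent of the other sources of randomness in the regressor,
$$\kappa(u)\ge\|\Gamma(u-x)\|^2.\tag{5}$$
Let $\Gamma_k$ be the columns of $\Gamma$ at node $k$, and put $L_k=\Gamma_kA_k^+$. By (1),
$$\Gamma\hat x^\infty=Ly,\qquad L=\sum_kL_kP^{-1}.$$

We fix $n$ and $N$ and take the limits $\nu'\to0$, $\nu\to0$, $M\to\infty$ and $\delta\to0$, in that order and along sequences. The statements in Steps 1 and 2 hold almost surely.

*Step 1: a single node.* At $\nu'=0$, any set of at most $n$ features is linearly independent, by the Vandermonde determinant. Every $A_k$ thus has full rank, and $L$ is continuous at $\nu'=0$. There are finitely many partitionings for each $M$, so we may set $\nu'=0$.

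For a set $J$ of strong features and $\Psi\in\mathbb R^{n\times l}$ with $|J|+l\le n$, define
$$F_J(\Psi)=[\,0,\ \Psi\,]\,[\,W_J,\ Z\Psi\,]^+.$$
When $[W_J,Z\Psi]$ has full column rank, this depends on $\Psi$ only through its range. It is continuous at $E_l=[e_1,\dots,e_l]$.

Let $T=\{s_1,\dots,s_l\}\subset(0,\delta]$. The divided differences $\phi[s_1,\dots,s_i]$, $i\le l$, form a basis of the range of $\Phi_T$. Coordinate $q$ of the $i$th one is $0$ for $q<i$ and $1$ for $q=i$. For $q>i$, it lies between $0$ and $\binom{q-1}{i-1}\delta^{q-i}$. Consequently,
$$\varepsilon(\delta):=\sup_{J,T}\|F_J(\Phi_T)-F_J(E_{|T|})\|\to0\quad\text{as }\delta\to0.\tag{6}$$
The supremum does not involve $M$.

Suppose that node $k$ holds the strong set $J_k$ and the sensor set $T_k$. Put
$$l_k=\min\{|T_k|,\ \max(n-|J_k|,0)\},\qquad L_k^0=F_{J_k}(E_{l_k}),$$
with $L_k^0=0$ when $l_k=0$.

If $p_k\le n$, then $L_k=F_{J_k}(\Phi_{T_k})$. If $p_k>n$, Property (c) writes $L_k$ as a convex combination of matrices $F_J(\Phi_T)$ with $J\subseteq J_k$, $T\subseteq T_k$ and $|J|+|T|=n$. The unnormalized weights are positive multiples of $\nu^{2|T|}$. As $\nu\to0$, they concentrate on $|T|=l_k$, which forces $J=J_k$ when $l_k>0$. In both cases,
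$$\limsup_{\nu\to0}\|L_k-L_k^0\|\le\varepsilon(\delta).\tag{7}$$

*Step 2: the network.* If $K\le p/(2n)$, a balanced partitioning is overparameterized. Then $L=\frac1K\sum_kL_k$, and we define $L^0=\frac1K\sum_kL_k^0$.

If $K>p/(2n)$, every node has fewer than $4n$ features, and we define $L^0=Z^{-1}$. Let $b(t)=Z\phi(t)/\|Z\phi(t)\|$. Since $A_kA_k^+\succeq b(t)b(t)^T$ for each $t\in T_k$,
$$P\succeq\frac1{4n}\sum_{j=1}^Mb(t_j)b(t_j)^T.$$
The sum divided by $M$ tends to $\delta^{-1}\int_0^\delta b(t)b(t)^Tdt\succ0$. Hence $\|P^{-1}\|\to0$ as $M\to\infty$, uniformly in $\nu$ and the partitioning. A node without strong features has $L_k=Z^{-1}A_kA_k^+$, so
$$L-Z^{-1}=\sum_{k:\,J_k\ne\emptyset}(L_k-Z^{-1}A_kA_k^+)P^{-1}.$$
This sum has at most $N$ terms. By (7), their first factors are bounded independently of $M$ in the limit $\nu\to0$.

Thus $\Delta=\max\|L-L^0\|$, taken over all $K$ and all balanced partitionings, tends to zero in the iterated limit. Write $w=\sigma g$ with $g$ standard Gaussian, and let $\eta=1/(3n(N+n))$. Applying Fatou's lemma to each limit, we can fix positive parameters such that
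$$\mathbb P\big(\Delta(\|g\|+\|We_1\|)>\eta\big)\le\eta.\tag{8}$$
We also take $M\ge n$, and $\nu$ so small that the weak features have total variance at most $1/n$. In particular, $\|\Sigma\|=1$.

*Step 3: parts (b) and (c).* By Lemma 2, coordinate $j$ of $L^0g$ equals $f_jC_j$, where $C_j$ is standard Cauchy. For $K>p/(2n)$, every $f_j$ equals $1$. Otherwise $f_j=\#\{k:l_k\ge j\}/K$, and
$$\sum_jf_j=\frac1K\sum_kl_k\ge n-\frac NK.$$
In both cases, $\|f\|\ge\rho:=\sqrt n\,(1-N/(Kn))$.

If $\|L^0g\|\le s\|f\|$, the coordinates with $|C_j|\le\sqrt2s$ carry at least half of $\sum_jf_j^2$. By Markov's inequality, this has probability at most $4\sqrt2s/\pi\le2s$. Since $Kn$ is an integer, $\rho\ge1/(N+n)$. Together with (8), this gives
$$\mathbb P(\|Lg\|\le\tau\rho)\le2\tau+2\eta/\rho+\eta\le2\tau+1/n.$$
Conditionally on $A$, the vector $\Gamma(\hat x^\infty-x)$ is a translate of $\sigma Lg$. Property (d) and (5) prove (b).

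In (c), we have $y=We_1$ and $\Gamma x=0$. The node holding the first feature has $L_k^0y=0$. The other nodes use columns independent of $y$. In the overparameterized case, their $l_k$ sum to at least $(K-1)n-(N-1)$. The same argument therefore applies with $\rho=\sqrt n\,(1-(N+n-1)/(Kn))$. The claim for finite $t$ follows from (2).

*Step 4: the centralized solution.* Under the assumptions of (a), the inequality $(N-1)/(1+N\mu_*)\le n$ gives $\mu_*\ge c/n$. Also, $\mu_*\le\operatorname{tr}\Sigma/n\le3/n$. The first feature and the weak features thus contribute $O(1)$ to $d_1$ and $d_2$. Hence
$$d_2=\frac{(n-O(1))^2}{N-1}+O(1)=(1+o(1))\frac{n^2}N.$$
Since $\|H\Sigma^{1/2}x\|^2\le\mu_*\|x\|^2$, Lemma 1 proves (a).

For Corollary 1, write $A=[a,A']$ and $\hat x_C=(u_1,u')$. Then $\|u'\|\le1$ and $(1-u_1)a=A'u'$. Since $\mathbb E\|A'\|^2\le1$,
$$\kappa(\hat x_C)\le\|A'\|^2/\|a\|^2+1/n=O_P(1/n).$$
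The lower bound is part (c). ∎

### E. Proof of Theorem 2

Assume $v_y>0$. Append a test sample, indexed by $0$, to $(A_k,y)$, obtaining $(\tilde A,\tilde y)$. For $\lambda>0$, put
$$G=\tilde A\tilde A^T+\lambda I,\qquad D=G^{-1}/\operatorname{tr}G^{-1}.$$
By block inversion, the test residual of local ridge regression is $(D\tilde y)_0/D_{00}$. Its absolute value is at most $(\tilde y^TD\tilde y/D_{00})^{1/2}$.

We first show that $\mathbb E\,\tilde y^TD\tilde y\le v_y$. Diagonalizing $\Sigma_k$, write
$$\tilde A\tilde A^T=\sum_is_iz_iz_i^T,\qquad \tilde y=\sum_ib_iz_i,\qquad \sum_ib_i^2=v_y.$$
Here the $z_i$ are independent standard Gaussian vectors. One extra term with $s_i=0$ represents the part of $\tilde y$ that is independent of $\tilde A$. Cross terms have mean zero by the symmetry $z_i\mapsto-z_i$.

Let $G_i=G-s_iz_iz_i^T$ and $q_i=z_i^TG_i^{-1}z_i$. Then
$$z_i^TG^{-1}z_i=\frac{q_i}{1+s_iq_i},\qquad G^{-1}\succeq\frac{G_i^{-1}}{1+s_iq_i}.$$
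Hence $z_i^TDz_i\le q_i/\operatorname{tr}G_i^{-1}$, which has mean one. This proves the claim.

By rotation invariance, $(\tilde y^TD\tilde y,D_{00})$ has the law of $(\tilde y^TD\tilde y,u^TDu)$, where $u$ is an independent uniform unit vector. Since $\operatorname{tr}D=1$, a standard Gaussian vector $g$ satisfies
$$\mathbb P(g^TDg\le s^2\mid D)\le\sqrt e\,\det(I+D/s^2)^{-1/2}\le\sqrt e\,s.$$
The norm of $g$ is independent of its direction, and $\mathbb P(\|g\|^2\le n+1)\ge1/2$. Therefore
$$\mathbb P(u^TDu\le s^2\mid D)\le2\sqrt{e(n+1)}\,s.$$
Letting $\lambda\to0$, the test residual $r_k$ of $A_k^+y$ satisfies $\mathbb P(|r_k|>s)\le v/s$, where $v=2\sqrt{e(n+1)v_y}$.

The test residual of $\hat x^1$ is $\frac1K\sum_kr_k$. With probability at least $1-\tau$, every $|r_k|$ is at most $Kv/\tau$. Moreover, $\mathbb E\min(|r_k|,Kv/\tau)\le v\log(eK/\tau)$. Hence the residual exceeds $s_0=v\tau^{-1}\log(eK/\tau)$ in absolute value with probability at most $2\tau$.

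Given the training data, this residual is $\mathcal N(0,\kappa(\hat x^1)+\sigma^2)$. It exceeds its standard deviation in absolute value with probability greater than $0.3$. Thus $\mathbb P(\kappa(\hat x^1)>s_0^2)\le7\tau$, and $v^2\le22nv_y$. ∎

### F. Proof of Theorem 3

Let $D_i(\alpha,\mu)=\mathbb E\,d_i(\Sigma_S,\mu)$. As $\mu$ increases, $D_1$ decreases strictly from $\alpha p$ to $0$. The equation $D_1=n$ therefore defines a smooth curve $\mu(\alpha)$. We show that $\alpha D_2$ is nondecreasing along this curve. This suffices, because its value at $\alpha=1$ is $n^2/R$.

*Step 1: deleting one feature.* Form $Q$ and $H$ from $\Sigma_S$. For $j\in S$, put
$$u=Q_{jj},\qquad m=\frac{(QH)_{jj}}{1-u},\qquad m'=\frac{(Q^2H)_{jj}}{1-u}.$$
The Cauchy–Schwarz inequality gives
$$Q_{jj}^2\le(Q^2)_{jj},\qquad (QH)_{jj}^2\le H_{jj}(Q^2H)_{jj},\qquad (QH)_{jj}^2\le Q_{jj}(QH^2)_{jj}.$$
These imply
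$$0<m\le u<1,\qquad m^2\le m'\le m-\frac{(1-u)m^2}{u}.\tag{9}$$
Deleting $j$ replaces $H$ by $H-He_je_j^TH/H_{jj}$, with the zero row and column removed. We have $(H^2)_{jj}/H_{jj}=1-m$ and $(H^3)_{jj}/H_{jj}=1-2m+m'$. Since $d_1=|S|-\operatorname{tr}H$ and $2d_1-d_2=|S|-\operatorname{tr}H^2$, the deletion lowers $d_1$ and $d_2$ by
$$\Delta_jd_1=m,\qquad \Delta_jd_2=2m'-m^2.\tag{10}$$

*Step 2: differentiating.* For any function $f$ of $S$,
$$\alpha\,\partial_\alpha\mathbb Ef(S)=\mathbb E\sum_{j\in S}\Delta_jf.$$
Also, $\mu\,\partial_\mu Q=-QH$. Hence $\partial_\mu D_2=2r\,\partial_\mu D_1$, where
$$r=\frac{\mathbb E\operatorname{tr}Q^2H}{\mathbb E\operatorname{tr}QH}\in(0,1).$$
Along the curve $D_1=n$, we obtain
$$\frac{d(\alpha D_2)}{d\alpha}=\mathbb E\sum_{j\in S}\big[(Q^2)_{jj}-m^2+2(m'-rm)\big].$$
The definition of $r$ says that $\mathbb E\sum_{j\in S}(1-u)(m'-rm)=0$. Subtract $2/(1-r)$ times this identity, and use $(Q^2)_{jj}=u-(1-u)m$. The derivative becomes $\mathbb E\sum_{j\in S}T_j$, where
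$$T_j=(u-m)(1+m)+2(m'-rm)\frac{u-r}{1-r}.$$

*Step 3: every $T_j$ is nonnegative.* Suppose first that $r\le u$. By (9), $m'-rm\ge-m(u-m)$. Since $(u-r)/(1-r)\in[0,1]$,
$$T_j\ge(u-m)(1-m)\ge0.$$

Suppose next that $r>u$. We may assume $m'>rm$, since otherwise both terms of $T_j$ are nonnegative. Put $\vartheta=m/u\le1$. By (9),
$$0<m'-rm\le m\big[(1-r)-(1-u)\vartheta\big].$$
Positivity of the bracket gives $r-u\le1-\vartheta$. Replacing $1-u$ by the smaller number $1-r$ gives $m'-rm\le(1-r)\vartheta(u-m)$. Therefore
$$T_j\ge(u-m)\big[1+m-2\vartheta(1-\vartheta)\big]\ge0.$$

Finally, for $\Sigma=I$ we have $Q=\frac{n}{\alpha p}I$, so $D_2=n^2/(\alpha p)$. ∎

### G. Proof of Theorem 4

Each $p_k$ is binomial with mean $p/K\ge R/K\ge n/(1-\epsilon)$. Chernoff's bound shows that the partitioning is balanced and overparameterized with the stated probability.

The feature set of each node has the law of $S$ in Theorem 3, with $\alpha=1/K$. Fix the corresponding $\mu$. By (9) and (10),
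$$0\le\Delta_jd_1\le Q_{jj}\le1,$$
$$0\le\Delta_j(2d_1-d_2)\le2m-m^2\le u+(1-u)m=(2Q-Q^2)_{jj}\le1.$$
Thus $d_1$ and $2d_1-d_2$ are self-bounding, with means at most $2n$. Fix a small $\eta>0$. By Property (b) and Theorem 3, with probability $1-Ce^{-cn}$ the node satisfies
$$|d_1/n-1|\le\eta,\qquad (d_1-d_2)/n\ge1-Kn/R-2\eta.$$

By joint Gaussianity, $y=A_k\beta_k+w_k$ for some $\beta_k$, where $w_k$ is white Gaussian noise independent of $A_k$. The observations still have variance $v_y$. Apply Lemma 1 to this local model, with a sufficiently small tolerance. The numerator in that lemma is at most $v_y$. The mean squared error of $A_k^+y$ in predicting a new observation is therefore at most $(1+\epsilon)v_y/(1-Kn/R)$.

A union bound covers all nodes. By (2) and convexity, the same bound holds for the prediction error of $\hat x^t$, which is $\kappa(\hat x^t)+\sigma^2$. ∎

### H. Proof of Proposition 1

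At $\mu_*$, the largest eigenvalue of $Q$ has multiplicity $Kn$, so it is at most $1/K$. Hence $d_2\le n/K$ and $R\ge Kn$. The condition number is $\chi=e^{3K\ell^2}$.

Some node $k$ holds at most $n$ features of unit variance, and balance gives $p_k\ge2n$. Choose $\mu$ with $d_1(\Sigma_k,\mu)=n$. Then
$$n\le\frac n{1+\mu}+\frac n{\ell^2\mu},$$
which implies $\mu\le2/\ell$.

The unit-variance features contribute at most $n\mu$ to $nV=\operatorname{tr}QH$. The remaining terms sample the function $e^s/(1+e^s)^2$ on a grid of spacing $\ell^2/n$. This function is unimodal, with integral $1$ and maximum $1/4$. For $n\ge\ell$, it follows that
$$V\le\frac2\ell+\frac1{\ell^2}+\frac1{4n}\le\frac4\ell.$$
Since $p_k\ge2n$, some eigenvalue of $Q$ is at most $1/2$. Thus $H\succeq I/(1+\chi)$ and $V\ge1/(1+\chi)$, so Lemma 1 applies with constants that do not depend on the partitioning.

For $x=0$, it gives $\|\Sigma_k^{1/2}A_k^+w\|^2\ge\sigma^2(\ell/4-2)$ with probability tending to one. Since $\Sigma$ is diagonal, (2) proves the claim for $x=0$. Property (d), applied conditionally on $A$, extends it to every $x$. ∎
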